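# A De-singularity Approach with a Universal Linear Rate for the Extended Weber Location Problem in $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended Weber location problem minimizes a weighted sum of $q$-th powers of distances to $m$ points in $\mathbb R^d$. For the Euclidean distance and $1\le q<2$, Lai, Wu, Fang and Chen proved that a de-singularized Weiszfeld algorithm converges from every initial point. Their theorem gives no global rate, and its later extension to $\ell_p$ distances guarantees convergence to the minimizer only under an assumption on the trajectory. We give a deterministic algorithm for the whole range $1\le q\le p\le 2$. From every initial point, its optimality gap after $k$ iterations is at most $2^{-k}$ times the initial cost. Each iteration takes $O(md)$ operations, with a constant independent of the data, the weights, $p$ and $q$. A $(1+\varepsilon)$-approximate solution therefore costs $O(md\log(1/\varepsilon))$ operations. To our knowledge, this is the first nearly linear time high-accuracy algorithm for the $\ell_p$ median with $1<p<2$.

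## 1 Introduction

Given points $x_1,\dots,x_m\in\mathbb R^d$ and weights $\xi_i>0$, the extended Weber location problem is

$$C^*=\min_{y\in\mathbb R^d}C(y),\qquad C(y)=\sum_{i=1}^m\xi_i\|y-x_i\|_p^q,\qquad 1\le q\le p\le2. \tag{1}$$

It arises in facility location, robust averaging and online portfolio selection. The case $p=2$ is studied in [Lai et al., 2024], and the case $p<2$ in [Lai et al., 2025]. When $q=1$, a minimizer is called an $\ell_p$ median.

### 1.1 The Singularity Problem

For $p=2$ and $q<2$, the Weiszfeld update

$$T_1(y)=\frac{\sum_i\xi_i\|y-x_i\|_2^{q-2}x_i}{\sum_i\xi_i\|y-x_i\|_2^{q-2}} \tag{2}$$

is undefined at the data points. The algorithm $q$PWAWS of [Lai et al., 2024] takes a special descent step there. Their Convergence Theorem states that, for non-collinear data, the resulting sequence converges to the minimizer from any initial point.

This repairs exact coincidence, but not near coincidence. Let $x_l$ be a non-optimal vertex of the convex hull of the data. Then $T_1(y)\ne x_l$, while $T_1(y)\to x_l$ as $y\to x_l$. A start close enough to $x_l$ thus stays near it for any prescribed number of iterations. Even on one fixed instance, $q$PWAWS has no iteration bound that is uniform over starting points in the convex hull.

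### 1.2 The Significance and Difficulty of a Uniform Rate

A uniform rate tells us in advance how much work a given accuracy requires. Besides near coincidence, there are two obstacles.

First, when $p<2$, the Weiszfeld weights blow up on every axis-parallel hyperplane through a data point. The gradient of $C$ is not Lipschitz there, even far from the data points.

Second, when $q$ equals or is close to $1$, the sublevel sets can be arbitrarily long and thin. Their orientation can change from one accuracy level to another.

### 1.3 Our Results

We count arithmetic operations, comparisons and real powers at unit cost. All constants in running times are absolute.

1. We construct an algorithm with $O(md)$ operations per iteration such that, for every instance of (1) and every initial point,
$$C(y_{(k)})-C^*\le 2^{-k}C(y_{(0)})\qquad\text{for all }k\ge0 \tag{3}$$
(Theorem 10). Nothing is assumed about the data or the trajectory.
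2. Consequently, (1) can be solved to relative error $\varepsilon$ in $O(md\log(1/\varepsilon))$ operations (Corollary 11). The bound does not deteriorate as $p\to1$ or $q\to1$.
3. For non-collinear data, the iterates themselves converge linearly, whether or not the minimizer is singular. The superlinear convergence found in [Lai et al., 2024] is retained (Corollary 12).

These are complexity results. The absolute constant in our proof is enormous, and we make no claim that the algorithm is practical as stated.

## 2 Related Works on the Weiszfeld Algorithms

### 2.1 Convergence for the Euclidean Distance

For $q=1$, convergence and the treatment of data points are studied in [Kuhn, 1973; Vardi and Zhang, 2000]. Katz [1974] obtains local rates that depend on the data, and Beck and Sabach [2015] obtain global sublinear rates. For $1<q<2$, Lai et al. [2024] also prove superlinear convergence when the minimizer is a data point.

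### 2.2 Convergence for $\ell_p$ Distances

Morris [1981] proves convergence for a smoothed problem. Brimberg and Love [1993] prove it for $q=1$ when no iterate is singular. The closest work is [Lai et al., 2025, Theorem 11]. For $1<p<2$, it proves convergence to the minimizer provided the sequence has a nonsingular cluster point. A linear rate is observed there experimentally. Conic formulations [Xue and Ye, 2000; Blanco et al., 2014] give polynomial algorithms, but not nearly linear bounds.

### 2.3 Fast Algorithms and Borrowed Techniques

For $(p,q)=(2,1)$, Cohen et al. [2016] give a randomized interior point method with running time $O(md\log^3(1/\varepsilon))$. Their key observation is that the Hessian has only one bad direction. Our Lemma 7 is a counterpart for $\ell_p$ sublevel sets that needs no Hessian.

We also use the following known ideas.

- Truncated re-weighting is used as in [Diening et al., 2017], and is analyzed by the surrogate argument of [Mairal, 2013].
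- Switching between quadratic and $p$-th power behavior is standard in $\ell_p$ regression [Bubeck et al., 2018; Adil et al., 2019].
- Extrapolating along a valley and then correcting goes back to the ravine method [Gelfand and Tsetlin, 1961].
- Our subroutines use prune-and-search [Megiddo, 1983], the classical Mazur map, and Frequent Directions [Ghashami et al., 2016].

## 3 An $\ell_p$ Weiszfeld Algorithm with a Universal Rate

If $p=1$, then $q=1$, and coordinatewise weighted medians solve (1) exactly in $O(md)$ operations. From now on, $1<p\le2$, $\kappa=p-1$, and all norms and distances are $\ell_p$ unless indicated.

Fix a minimizer $M$. For $\delta>0$, let $K(\delta)=\{y:C(y)\le C^*+\delta\}$, and let $D(\delta)>0$ be the diameter of this compact convex set. Contracting toward $M$ shows that

$$D(\lambda\delta)\le\lambda D(\delta)\qquad(\lambda\ge1). \tag{4}$$

The construction has five steps:

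1. Majorize $C$ by a separable model with truncated weights.
2. Minimize that model approximately in linear time.
3. Iterate to obtain a local solver.
4. Show that a sublevel set has at most one long direction, and find it.
5. Track a chord in that direction while halving the level.

### 3.1 General Update Model

For $t>0$, define

$$\sigma_i(y,t)=\max\{\|y-x_i\|,t\},\qquad \omega(y,t)=\kappa t^2\sum_i\xi_i\sigma_i(y,t)^{q-2}. \tag{5}$$

The quantity $\omega$ will bound the model error from above and the transverse curvature of $C$ from below. Both bounds carry the factor $\kappa$, which is why our constants do not depend on $p$.

**Lemma 1.** *For $\lambda\ge1$,*

$$\lambda\,\omega(y,t)\le\omega(y,\lambda t)\le\lambda^2\omega(y,t), \tag{6}$$

$$\omega(z,t)\le(1+\|z-y\|/t)\,\omega(y,t). \tag{7}$$

*Given $\Gamma>0$, a radius $\rho(y,\Gamma)$ with $\Gamma\le\omega(y,\rho(y,\Gamma))\le2\Gamma$ can be computed in $O(md)$ operations.*

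See Supplementary B.1 for the proof. Put $\Psi(s,\sigma)=\frac qp\sigma^{q-p}s^p+(1-\frac qp)\sigma^q$. The model and the smoothed cost are

$$Q_{y,t}(z)=\sum_i\xi_i\Psi\big(\|z-x_i\|,\sigma_i(y,t)\big),\qquad C_t(z)=Q_{z,t}(z). \tag{8}$$

If $p=2$ and $t\le\min_i\|y-x_i\|$, the minimizer of $Q_{y,t}$ is the Weiszfeld update (2).

**Lemma 2.** *For $s\ge0$ and $\sigma>0$,*

$$0\le\Psi(s,\sigma)-s^q\le\kappa\sigma^{q-2}(s-\sigma)^2. \tag{9}$$

*The function $C_t$ is convex, and*

$$C(z)\le C_t(z)\le Q_{y,t}(z)\le C_t(z)+\omega(y,t)\|z-y\|^2/t^2, \tag{10}$$

$$Q_{y,t}(z)\le C(z)+\omega(y,t)\qquad\text{if }\|z-y\|\le t. \tag{11}$$

See Supplementary B.2.

### 3.2 Update Formula without Singularity

The model splits into $d$ scalar problems. The next lemma handles each of them, however close the starting value is to a singularity.

**Lemma 3.** *Let $f(z)=\sum_{i=1}^nw_i|z-x_i|^p$ on $\mathbb R$, with $w_i>0$ and minimizer $z^*$. Given $c\in\mathbb R$ and $0<\eta<1$, one can compute in $O(n\log(2/\eta))$ operations a number $\hat z$ such that*

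$$f(\hat z)\le f(z)\qquad\text{whenever }|z-z^*|\ge\eta|c-z^*|.$$

See Supplementary B.3. Let $Q$ be a constant plus a positive combination of at most $m+1$ functions of the form $\|z-x\|^p$, and let $Q^*=\min Q$. Define $S(Q,c)$ by applying Lemma 3 in each coordinate, starting from $c$, with $\eta=10^{-7}$. This takes $O(md)$ operations.

**Corollary 4.** *Let $z=S(Q,c)$.*

*(a) $Q(z)-Q^*\le10^{-7}(Q(c)-Q^*)$.*

*(b) If $c=u+\beta(u'-u)$ with $1\le\beta\le10^6$, then $Q(z)\le Q(u)+Q(u')-Q^*$.*

See Supplementary B.4. Part (b) makes extrapolation safe, even if $Q(c)$ is much larger than $Q(u)$ and $Q(u')$.

### 3.3 Anchored Descent

Set $N=10^{24}$. Given an anchor $c$, a radius $t$, a level $\delta$ and a start $z_0$, put

$$P_{c,t,\delta}(z)=\delta\|z-c\|^p/t^p,\qquad \mu=t/(4N).$$

Let $\mathrm{Desc}(c,t,\delta,z_0)$ be the result of $10^4N^6$ steps of

$$z_{j+1}=S(Q_{z_j,\mu}+P_{c,t,\delta},\,z_j).$$

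This takes $O(md)$ operations on every input.

**Theorem 5.** *Suppose that*

- *(i) $\omega(c,t)\le N\delta$;*
- *(ii) some $u\in K(\delta)$ satisfies $\|u-c\|\le t$;*
- *(iii) $C(z_0)+P_{c,t,\delta}(z_0)\le C^*+N\delta$.*

*Then $z=\mathrm{Desc}(c,t,\delta,z_0)$ satisfies $z\in K(3\delta)$ and $\|z-c\|\le3t$.*

See Supplementary B.5.

### 3.4 Characterization of Sublevel Sets

We use the optimal 2-uniform convexity inequality [Ball et al., 1994]: for $1\le p\le2$ and all $r,h\in\mathbb R^d$,

$$\left(\frac{\|r+h\|^p+\|r-h\|^p}{2}\right)^{2/p}\ge\|r\|^2+(p-1)\|h\|^2. \tag{12}$$

Write $J_q(r,h)=\frac12(\|r+h\|^q+\|r-h\|^q)-\|r\|^q$.

**Lemma 6.** *For $h\ne0$,*

$$J_q(r,h)\ge\frac\kappa8(\|r\|+\|h\|)^{q-2}\operatorname{dist}(h,\mathbb Rr)^2, \tag{13}$$

$$J_p(r,h)\ge\frac\kappa2(\|r\|+\|h\|)^{p-2}\|h\|^2. \tag{14}$$

It follows that a sublevel set cannot be wide in two directions.

**Lemma 7.** *Let $\|h_1\|=\|h_2\|=\operatorname{dist}(h_2,\mathbb Rh_1)=t>0$. If the four points $u\pm h_1$, $u\pm h_2$ lie in $K(\delta)$, then $\omega(u,t)\le288\,\delta$.*

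If there is a long direction, it can be found deterministically.

**Lemma 8.** *Given $y$ and $R>0$, one can compute three probe points in $O(md)$ operations with the following property. If $y,e\in K(\delta)$, $\|e-y\|=R$ and $\omega(y,R)\ge10^{17}\delta$, then some probe point is within $R/8$ of $e$.*

These lemmas are proved in Supplementary B.6–B.8.

### 3.5 A Complete Proof of Convergence

Set $B=10^{21}$. Call a pair $(a,b)$ *valid at level $\Delta$* if $a,b\in K(\Delta)$ and at least one of the following holds:

$$\text{(I)}\quad\omega(M,D(\Delta))\le B\Delta,\qquad\qquad\text{(II)}\quad D(\Delta)\le4800\,\|a-b\|.$$

In case (I), the whole sublevel set is within reach of one anchored descent. In case (II), we know a chord comparable to its diameter, and can place anchors along the line through that chord. The algorithm does not know which case holds. It generates candidates for both, and keeps the farthest pair among the nearly best ones. Supplementary A states it in full as Algorithm 1.

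**Lemma 9.** *If $(a,b)$ is valid at level $\Delta$, one iteration of Algorithm 1 produces an iterate in $K(\Delta/2)$ and a pair that is valid at level $\Delta/2$.*

See Supplementary B.9.

**Theorem 10 (Convergence Theorem).** *For arbitrary data points, positive weights and any initial point $y_{(0)}$, each iteration of Algorithm 1 takes $O(md)$ operations, the costs $C(y_{(k)})$ are non-increasing, and*

$$C(y_{(k)})-C^*\le2^{-k}C(y_{(0)})\qquad\text{for all }k\ge0.$$

See Supplementary B.10.

### 3.6 Rate of Convergence

**Corollary 11.** *For all $1\le q\le p\le2$ and $0<\varepsilon\le1/2$, a point $y$ with $C(y)\le(1+\varepsilon)C^*$ can be computed deterministically in $O(md\log(1/\varepsilon))$ operations.*

**Corollary 12.** *Let $p>1$, and let the data points be distinct and not on one line. Then $M$ is unique and*

$$\|y_{(k)}-M\|\le L\,2^{-k/2},$$

*where $L$ depends on the instance and on $y_{(0)}$. If moreover $p=2$, $1<q<2$ and $M$ is a data point, then $\|y_{(k+1)}-M\|\le L'\|y_{(k)}-M\|^{3-q}$ for some $L'$ and all large $k$.*

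See Supplementary B.11.

## 4 Conclusions and Future Works

Convergence from any initial point can be strengthened to linear convergence with one absolute rate, for all $1\le q\le p\le2$. Truncated weights and a scalar solver remove the singularities, and a single chord accounts for the remaining ill-conditioning.

We leave three questions open. The first is to find a version with moderate constants, since ours exceed $10^{150}$. The second is a finite-precision analysis. The third is the median for $p>2$, where (12) fails.

# Supplementary Material

## A Solving Algorithm

**Algorithm 1.** Set $A=10^{15}$ and $B=10^{21}$. If $C(y_{(0)})=0$, return $y_{(0)}$. Otherwise set $a=b=y_{(0)}$ and $\Delta=C(y_{(0)})$. For $k=0,1,\dots$:

1. Set $\delta=\Delta/12$ and compute $y=\mathrm{Desc}(a,\rho(a,24B\delta),\delta/3,a)$.
2. Set $R=\rho(y,B\delta/100)$. For each probe point $c$ of $(y,R)$, compute $\mathrm{Desc}(c,R/8,\delta,y)$.
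3. For each integer $j$ with $|j|\le10^6$, set
$$c=a+\tfrac j{100}(b-a),\qquad t=\rho(c,A\delta),\qquad z_0=S(Q_{c,t}+P_{c,t,\delta},\,c),$$
and compute $\mathrm{Desc}(c,t,\delta,z_0)$.
4. The *candidates* are $y_{(k)}$ and all outputs of Desc in Steps 1–3. If $p=2$ and $y_{(k)}$ is not a data point, add $T_1(y_{(k)})$. Let $y_{(k+1)}$ be a candidate of least cost.
5. Retain the candidates of cost at most $C(y_{(k+1)})+3\delta$. Replace $(a,b)$ by a farthest pair among them, and replace $\Delta$ by $\Delta/2$.

## B Proofs

We use prune-and-search in the following form. Consider a sum of $n$ scalar terms, each with one breakpoint. On either side of its breakpoint, each term is a linear combination of a fixed set of $O(1)$ functions.

Maintain an open interval. Evaluate the sum at the median of the breakpoints inside it, and make that point the left or right endpoint according to the value. Then merge the coefficients of all terms whose breakpoints have left the interval. With linear-time selection, $O(n)$ operations leave an interval $(\alpha,\beta)$ that contains no breakpoint.

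### B.1 Proof of Lemma 1

For $r>0$ we have $t^2\max\{r,t\}^{q-2}=\min\{t^2r^{q-2},t^q\}$, and for $r=0$ the left side is $t^q$. This gives (6). Also $\sigma_i(y,t)\le(1+\|z-y\|/t)\sigma_i(z,t)$ and $0\le2-q\le1$, which gives (7).

Apply prune-and-search on $(0,\infty)$ with breakpoints $\|y-x_i\|$. It yields $\omega(y,\alpha)<\Gamma\le\omega(y,\beta)$, with limiting values at $0$ and $\infty$. Between these endpoints, $\omega(y,t)=c_1t^q+c_2t^2$ with $c_1,c_2\ge0$. At

$$t'=\min\{(\Gamma/c_1)^{1/q},(\Gamma/c_2)^{1/2}\},$$

this expression lies in $[\Gamma,2\Gamma]$. Hence $t'>\alpha$, and $\min\{t',\beta\}$ is a suitable radius. ∎

### B.2 Proof of Lemma 2

By homogeneity, take $\sigma=1$ in (9). The lower bound is the weighted AM–GM inequality. For the upper bound, $s^q\ge1+q(s-1)$ and $s^p\le s(1+\kappa(s-1))$ give

$$\Psi(s,1)-s^q\le\tfrac qp\big(s^p-1-p(s-1)\big)\le\kappa(s-1)^2.$$

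The function $s\mapsto\Psi(s,\max\{s,t\})$ has derivative $qs^{p-1}\max\{s,t\}^{q-p}$, which is nonnegative and non-decreasing. Thus $C_t$ is convex.

Since $\partial_\sigma\Psi=q(1-\frac qp)\sigma^{q-p-1}(\sigma^p-s^p)$, the minimum of $\Psi(s,\sigma)$ over $\sigma\ge t$ is attained at $\max\{s,t\}$. With (9), this proves the first two inequalities in (10).

Fix $i$, and put $r=\|y-x_i\|$, $s=\|z-x_i\|$ and $\sigma=\max\{r,t\}$. If $r,s\le t$, the $i$-th terms of $Q_{y,t}(z)$ and $C_t(z)$ coincide, and $|s-\sigma|\le t$. Otherwise $|s-\sigma|\le|s-r|\le\|z-y\|$. Applying (9) term by term gives the last inequality in (10), and also (11). ∎

### B.3 Proof of Lemma 3

If $p=2$, return the weighted mean. If $f'(c)=0$, return $c$. Otherwise translate and reflect so that $c=0$ and $z^*>0$.

**Step 1: find the scale of $z^*$.** Put $\phi(s)=\operatorname{sgn}(s)|s|^\kappa$ and $g(s)=f'(s)/p=\sum_iw_i\phi(s-x_i)$. For $s>0$, define

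$$\tilde g(s)=\sum_{|x_i|\le s}w_i(2s)^\kappa+\sum_{|x_i|>s}w_i\big(\phi(-x_i)+\kappa|x_i|^{\kappa-1}s\big).$$

We claim that

$$g(s/3)\le\tilde g(s)\le g(3s). \tag{15}$$

For a term with $|x_i|\le s$, this follows from $s/3-x_i\le2s\le3s-x_i$. For any other term, rescale so that $|x_i|=1$ and $s<1$.

- If $x_i=-1$, we need $(1+s/3)^\kappa\le1+\kappa s\le(1+3s)^\kappa$. The first inequality follows from concavity. The second follows from $v^\kappa\ge1+\kappa\ln v$ and $\ln(1+3s)\ge s$.
- If $x_i=1$, we need $-(1-s/3)^\kappa\le-1+\kappa s\le\phi(3s-1)$. The first follows in the same way from $\ln(1-s/3)\ge-s$. The second follows from concavity if $3s\le1$, and from the signs otherwise.

Apply prune-and-search on $(0,\infty)$, moving the left endpoint when $\tilde g<0$ and the right endpoint otherwise. By (15), the final interval satisfies $\alpha/3\le z^*\le3\beta$. On it,

$$\tilde g(s)=c_1s^\kappa+c_2s-c_3,\qquad c_1,c_2\ge0,\quad c_1+c_2>0.$$

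Let $s_0$ be the positive zero of this expression, or $0$ if $c_3\le0$. Let $\bar s$ be the projection of $s_0$ onto $[\alpha,\beta]$. Then $\tilde g<0$ on $(\alpha,\bar s)$ and $\tilde g>0$ on $(\bar s,\beta)$. Together with (15) and the endpoint bounds, this gives $\bar s/3\le z^*\le3\bar s$.

We can find $s_0$ within a factor $3$ in $O(1)$ operations. It is explicit unless $c_1,c_2,c_3>0$. In that case put $s_1=(\kappa c_1/c_2)^{1/(1-\kappa)}$. One evaluation decides whether $s_0\le s_1$.

- If $s_0\le s_1$, then $c_2s_0\le\kappa c_1s_0^\kappa$. Since $1+\kappa\le3^\kappa$, we get $(c_3/c_1)^{1/\kappa}\in[s_0,3s_0]$.
- If $s_0>s_1$, concavity gives $0\le c_1s_0^\kappa-c_1s_1^\kappa\le c_2s_0$. Thus $(c_3-c_1s_1^\kappa)/c_2\in[s_0,2s_0]$.

Projecting this estimate onto $[\alpha,\beta]$ gives $\tilde s$ with $\tilde s/9\le z^*\le9\tilde s$.

**Step 2: bisect.** Using the sign of $g$, $O(\log(2/\eta))$ bisections of $[0,9\tilde s]$ give an interval $I\ni z^*$ of length $\ell\le\eta\tilde s/36\le\eta z^*/4$.

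**Step 3: resolve the singularities in $I$.** Replace each $|z-x_i|^p$ by its piecewise linear interpolant on $I$. Its nodes are the endpoints of $I$, together with $x_i$ if $x_i\in I$. The weighted sum $\bar f$ is convex and satisfies $\bar f\ge f$ on $I$. Prune-and-search on its slope finds a minimizer $\hat z\in I$ in $O(n)$ operations.

Let $d_i=\operatorname{dist}(x_i,I)$. By the integral remainder formula for linear interpolation, the error of the $i$-th interpolant is at most

$$p\kappa\int_0^\ell\tau(d_i+\tau)^{p-2}\,d\tau\le p\kappa\ell^2(d_i+\ell)^{p-2},$$

because the integrand is increasing. Define

$$E(s)=p\kappa s^2\sum_iw_i\max\{|z^*-x_i|,s\}^{p-2}.$$

Since $d_i+\ell\ge\max\{|z^*-x_i|,\ell\}$, we obtain $f(\hat z)\le\bar f(z^*)\le f(z^*)+E(\ell)$.

Now let $s=|z-z^*|\ge\eta z^*\ge4\ell$. The derivative $f'$ is absolutely continuous. Almost everywhere between $z$ and $z^*$, we have $f''\ge p\kappa\sum_iw_i(|z^*-x_i|+s)^{p-2}$. Therefore

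$$f(z)-f(z^*)\ge E(s)/4\ge E(\ell),$$

where the last step is the scaling argument used for (6). ∎

### B.4 Proof of Corollary 4

Write $Q(z)=Q^*+\sum_jf_j(z_j)$, where each $f_j\ge0$ is convex and vanishes at $z_j^*$. For (a), apply Lemma 3 at the point $z_j^*+\eta(c_j-z_j^*)$ and use convexity.

For (b), we have $|c_j-z_j^*|\le2\beta\max\{|u_j-z_j^*|,|u'_j-z_j^*|\}$ and $\eta\le1/(2\beta)$. So Lemma 3 applies at $u_j$ or at $u'_j$, and $f_j(z_j)\le f_j(u_j)+f_j(u'_j)$. Sum over $j$. ∎

### B.5 Proof of Theorem 5

Put $P=P_{c,t,\delta}$ and $G=C_\mu+P-C^*$. This function is convex and dominates both $C-C^*$ and $P$. Thus, for $\lambda\ge1$, the inequality $G(z)\le\lambda\delta$ implies $z\in K(\lambda\delta)$ and $\|z-c\|\le\lambda t$. It suffices to reach $G\le3\delta$.

If $\|z-c\|\le\lambda t$, then (11), (6), (7) and (i) give

$$C_\mu(z)-C(z)\le\omega(z,\mu)\le\frac{\omega(z,t)}{4N}\le\frac{(1+\lambda)\delta}4. \tag{16}$$

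Hence $G(u)\le5\delta/2$. By (iii), $\|z_0-c\|\le Nt$, so $G(z_0)\le2N\delta$.

Let $G_j=Q_{z_j,\mu}+P-C^*$. It majorizes $G$ and equals $G$ at $z_j$. Corollary 4(a) gives

$$G(z_{j+1})\le G(z_j)-\tfrac12\big(G(z_j)-\min G_j\big).$$

So $G(z_j)$ is non-increasing and $\|z_j-c\|\le2Nt$. It follows that $\|z_j-u\|\le3Nt=12N^2\mu$. By (16), $\omega(z_j,\mu)\le N\delta$.

Suppose that $G(z_j)>3\delta$. Evaluate $G_j$ at $z_j+\tau(u-z_j)$, using (10) and convexity:

$$\min G_j\le G(z_j)-\tau\delta/2+144N^5\tau^2\delta.$$

With $\tau=1/(576N^5)$, this shows that the step decreases $G$ by at least $\delta/(4608N^5)$. That can happen at most $9216N^6<10^4N^6$ times. ∎

### B.6 Proof of Lemma 6

By (12), $J_p(r,h)\ge(\|r\|^2+\kappa\|h\|^2)^{p/2}-\|r\|^p$. Concavity of $s^{p/2}$ then gives (14).

For (13), put $U=r+h$ and $V=r-h$. Changing the sign of $h$ if necessary, assume $\|V\|\le\|U\|$. If $V=0$, the right side of (13) vanishes. Otherwise let $\hat U,\hat V$ be the normalized vectors, and put $\theta=\|\hat U-\hat V\|$ and $\nu=(\|U\|+\|V\|)/2$.

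Inequality (12) gives $\|\hat U+\hat V\|\le2-\kappa\theta^2/4$. Since $2r=\|V\|(\hat U+\hat V)+(\|U\|-\|V\|)\hat U$, we get

$$\nu-\|r\|\ge\frac\kappa8\|V\|\theta^2\ge\frac{\kappa}{8\nu}(\|V\|\theta)^2.$$

With $\tau=\|V\|/\|U\|$,

$$\|V\|\theta=\|\tau U-V\|=\|(1+\tau)h-(1-\tau)r\|\ge\operatorname{dist}(h,\mathbb Rr).$$

Finally, $J_q(r,h)\ge\nu^q-\|r\|^q\ge\nu^{q-1}(\nu-\|r\|)$ and $\nu\le\|r\|+\|h\|$. ∎

### B.7 Proof of Lemma 7

For every $r$, at least one of $h_1,h_2$ is at distance at least $t/3$ from $\mathbb Rr$. Otherwise $\|h_j-\alpha_jr\|<t/3$ for some $\alpha_1,\alpha_2$. This forces $|\alpha_2/\alpha_1|<2$ and $\|h_2-(\alpha_2/\alpha_1)h_1\|<t$, a contradiction.

For $j=1,2$,

$$\sum_i\xi_iJ_q(u-x_i,h_j)=\tfrac12\big(C(u+h_j)+C(u-h_j)\big)-C(u)\le\delta.$$

Add these two inequalities, and apply (13) with $\|u-x_i\|+t\le2\sigma_i(u,t)$. This gives $2\delta\ge\omega(u,t)/144$. ∎

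### B.8 Proof of Lemma 8

**Two elementary estimates.** For nonzero $u,v$, let $\angle(u,v)=\min_\pm\big\|u/\|u\|\pm v/\|v\|\big\|$. For all scalars $\alpha,\beta$,

$$\angle(u,v)\max\{\|\alpha u\|,\|\beta v\|\}\le2\|\alpha u-\beta v\|. \tag{17}$$

This is trivial if $\alpha\beta=0$. Otherwise it follows from $\|X-(\|X\|/\|Y\|)Y\|\le2\|X-Y\|$, applied to $\alpha u$ and $\beta v$ in both orders.

The Mazur map $\Phi(u)_j=\operatorname{sgn}(u_j)|u_j|^{p/2}$ is an odd bijection from the $\ell_p$ unit sphere to the Euclidean unit sphere. For $\ell_p$ unit vectors $u,v$,

$$\|\Phi(u)-\Phi(v)\|_2^2\le2\|u-v\|,\qquad\|u-v\|\le2\|\Phi(u)-\Phi(v)\|_2. \tag{18}$$

For the first bound, sum $|\Phi(u)_j-\Phi(v)_j|^2\le2^{2-p}|u_j-v_j|^p$ and use $\|u-v\|\le2$. For the second, Hölder's inequality bounds the $\ell_2\to\ell_p$ norm of the derivative of $\Phi^{-1}$ at $s$ by $\frac2p\|s\|_2^{2/p-1}$. This is at most $2$ on the Euclidean unit ball.

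**The probe points.** Put $Q=Q_{y,R}$, $\sigma_i=\sigma_i(y,R)$ and $w_i=\kappa R^2\xi_i\sigma_i^{q-2}$. Let $\Omega=\sum_iw_i=\omega(y,R)$ and $F=\{i:\|y-x_i\|\ge R/100\}$.

The first probe point is $c_0=S(Q,y)$.

For $i\in F$, put $\pi_i=w_i/\sum_{l\in F}w_l$ and $s_i=\Phi((y-x_i)/\|y-x_i\|)$. We run Frequent Directions with two rows. Start with $g=0$. For each $i\in F$, the matrix $gg^\top+\pi_is_is_i^\top$ has rank at most two. Let $\lambda_1\ge\lambda_2\ge0$ be its leading eigenvalues, with $\lambda_2=0$ if the rank is one. Replace $g$ by a top eigenvector of Euclidean length $\sqrt{\lambda_1-\lambda_2}$. Each update takes $O(d)$ operations.

The other two probe points are $c_\pm=y\pm R\,\Phi^{-1}(g/\|g\|_2)$, or $c_\pm=y$ if $g=0$.

Each update discards a positive semidefinite matrix of operator norm $\lambda_2$ and trace $2\lambda_2$. The discarded traces sum to $1-\|g\|_2^2$ when $F\ne\emptyset$. So every Euclidean unit vector $s$ satisfies

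$$\sum_{i\in F}\pi_i\langle s_i,s\rangle^2\le\langle g,s\rangle^2+\tfrac12(1-\|g\|_2^2). \tag{19}$$

**Case 1: $\sum_{i\in F}w_i\le10^{-4}\Omega$.** The difference $\big|\|e-x_i\|-\sigma_i\big|$ is at most $R/100$ for $i\notin F$, and at most $R$ for $i\in F$. By (9) and $Q^*\ge C^*$,

$$Q(e)-Q^*\le\delta+2\cdot10^{-4}\Omega<\Omega/4000.$$

By (11) and Corollary 4(a), also $Q(c_0)-Q^*\le10^{-7}(\delta+\Omega)<\Omega/4000$.

Suppose that $\|c_0-e\|>R/8$. Choose $z\in[e,c_0]$ with $\|z-e\|=R/8$. By convexity, the midpoint gap $\frac12(Q(e)+Q(z))-Q(\frac{e+z}2)$ is less than $\Omega/4000$.

On the other hand, apply (14) to each term of this gap. Here $\|h\|=R/16$, $\|r\|+\|h\|\le3\sigma_i$ and $q/p\ge1/2$. The gap is therefore at least $\Omega/(2\cdot2\cdot3\cdot256)=\Omega/3072$. This contradiction shows that $\|c_0-e\|\le R/8$.

**Case 2: $\sum_{i\in F}w_i>10^{-4}\Omega\ge10^{13}\delta$.** Put $h=(e-y)/2$ and $r_i=y+h-x_i$. For $i\in F$, let $\theta_i=\angle(h,y-x_i)$. For every $\lambda\in\mathbb R$,

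$$h-\lambda r_i=(1-\lambda)h-\lambda(y-x_i),$$

and one of the two terms on the right has norm at least $R/200$. By (17), $\operatorname{dist}(h,\mathbb Rr_i)\ge R\theta_i/400$. Since $\|r_i\|+\|h\|\le2\sigma_i$, (13) gives

$$\delta\ge\sum_i\xi_iJ_q(r_i,h)\ge\frac1{16\cdot400^2}\sum_{i\in F}w_i\theta_i^2.$$

Hence $\sum\pi_i\theta_i^2\le2.56\cdot10^{-7}$, and so $\sum\pi_i\theta_i\le2^{-10}$.

Let $s=\Phi(h/\|h\|)$. By (18), $1-\langle s_i,s\rangle^2\le\min_\pm\|s_i\pm s\|_2^2\le2\theta_i$. Now (19) yields

$$\langle g,s\rangle^2-\tfrac12\|g\|_2^2\ge\tfrac12-2^{-9}.$$

Thus $g\ne0$. Since $\|g\|_2\le1$, the vector $\hat g=g/\|g\|_2$ satisfies $\langle\hat g,s\rangle^2\ge1-2^{-9}$. Therefore $\min_\pm\|\hat g\pm s\|_2\le1/16$. By (18), one of $c_\pm$ is within $R/8$ of $e$. ∎

### B.9 Proof of Lemma 9

Recall that $\Delta=12\delta$. Write $D=D(\Delta)$ and $D'=D(6\delta)\le D$.

Every candidate in $K(3\delta)$ is retained in Step 5. If there is such a candidate, all retained candidates lie in $K(6\delta)$. It therefore suffices to find a candidate in $K(3\delta)$ and to prove one of the following:

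- **(I′)** $\omega(M,D')\le6B\delta$.
- **(II′)** Two candidates in $K(3\delta)$ are at distance at least $D/4800$.

**Suppose that (I) holds.** By (7),

$$\omega(z,D)\le24B\delta\qquad\text{for all }z\in K(\Delta). \tag{20}$$

The radius in Step 1 is therefore at least $D$. Theorem 5 applies there at level $\delta/3$ with $u=M$, because $144B\le N$ and $C(a)\le C^*+12\delta$. So the candidate $y$ lies in $K(\delta)$.

If every point of $K(\delta)$ is within $R$ of $y$, then $D'\le12R$ by (4). By (6) and (7),

$$\omega(M,D')\le144\,\omega(M,R)\le288\,\omega(y,R)\le5.76B\delta,$$

which gives (I′).

Otherwise, by convexity, some $e\in K(\delta)$ has $\|e-y\|=R$. Since $\omega(y,R)\ge10^{19}\delta$, Lemma 8 gives a probe point $c$ with $\|c-e\|\le R/8$. Then $\|c-y\|\le9R/8$, so

$$\omega(c,R/8)\le3\omega(y,R)\le N\delta,\qquad C(y)+P_{c,R/8,\delta}(y)\le C^*+82\delta.$$

Theorem 5 applies with $u=e$. Step 2 thus produces $z\in K(3\delta)$ with $\|z-e\|\le R/2$, and hence $\|z-y\|\ge R/2$. By (20) and (6),

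$$\omega(y,D)\le2400\,\omega(y,R)\le\omega(y,2400R).$$

So $D\le2400R\le4800\|z-y\|$, which gives (II′).

**Suppose that (II) holds.** Put $v=b-a$, so that $D/4800\le\|v\|\le D$. Fix any $e\in K(\delta/2)$. We construct a point $u$ near $e$, and then a candidate near $u$.

*An anchor near $u$.* Choose a nearest point to $e$ on the line $a+\mathbb Rv$, and write

$$e=a+sv+w,\qquad\|w\|=\operatorname{dist}(w,\mathbb Rv)\le D.$$

Then $|s|\,\|v\|\le2D$, so $|s|\le9600$. For $0\le\nu\le\theta\le0.04$, define

$$U(\theta,\nu)=(1-\theta)e+(\theta-\nu)a+\nu b.$$

These points lie in $K(\delta)$, because $\delta/2+0.04\Delta\le\delta$. Choose $\nu\in[0.01,0.02]$ such that $j=100(0.97s+\nu)$ is an integer. Then $|j|\le10^6$, and

$$u:=U(0.03,\nu)=c+0.97w,$$

where $c=a+jv/100$ is an anchor of Step 3. Let $t=\rho(c,A\delta)$ be its radius.

*The radius is large enough.* Put $\alpha=10^{-6}$. The points $u+\lambda v$ with $|\lambda|\le0.01$ lie in $K(\delta)$. So do the points

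$$u\pm\alpha w=U(0.03\mp\alpha,\ \nu\mp\alpha s),$$

since $|\alpha s|\le0.0096$. If $w\ne0$, apply Lemma 7 with $h_1=\alpha\|w\|v/\|v\|$ and $h_2=\alpha w$. This is allowed because $\alpha\|w\|/\|v\|\le0.0048$. With (6) and (7), we obtain

$$\omega(c,\|w\|)\le2\omega(u,\|w\|)\le576\cdot10^{12}\delta\le A\delta.$$

Thus $\|w\|\le t$, which also holds when $w=0$.

*The start is good enough.* The points $u$ and $\tilde u=u-\alpha w$ lie in $K(\delta)$ and within $t$ of $c$. Moreover, $c=u+0.97\cdot10^6(\tilde u-u)$. Let $Q=Q_{c,t}+P_{c,t,\delta}$. By (11), both $Q(u)$ and $Q(\tilde u)$ are at most $C^*+(2A+2)\delta$. Since $Q^*\ge C^*$, Corollary 4(b) gives

$$C(z_0)+P_{c,t,\delta}(z_0)\le Q(z_0)\le C^*+(4A+4)\delta.$$

As $4A+4\le N$, all hypotheses of Theorem 5 hold. Step 3 thus produces a candidate $z\in K(3\delta)$ with $\|z-u\|\le4t$.

*The new chord.* Apply this construction to points $e,e'\in K(\delta/2)$ with $\|e-e'\|=D(\delta/2)\ge D/24$. Use primes for the objects built from $e'$. Then

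$$\|u-u'\|=\|0.97(e-e')+(\nu-\nu')v\|\ge\frac{0.97D}{24}-0.01D\ge0.03D.$$

If $t,t'\le D/400$, then $\|z-z'\|\ge0.01D$, which gives (II′).

Otherwise, say $t>D/400$. Since $\|c-M\|\le\|c-u\|+\|u-M\|\le2D$,

$$\omega(M,D')\le\omega(M,D)\le3\omega(c,D)\le3\cdot400^2\cdot2A\delta\le6B\delta.$$

This gives (I′). ∎

### B.10 Proof of Theorem 10

Let $\Delta_0=C(y_{(0)})>0$, and choose $z,z'\in K(\Delta_0)$ at distance $D=D(\Delta_0)$. Both have cost at most $2\Delta_0$. Therefore

$$\omega(M,D)\le D^q\sum_i\xi_i\le2^{q-1}\big(C(z)+C(z')\big)\le8\Delta_0.$$

So the initial pair is valid at level $\Delta_0$. By Lemma 9 and induction, $y_{(k)}\in K(2^{-k}\Delta_0)$ for all $k$.

The costs are non-increasing because $y_{(k)}$ is always a candidate. Each iteration makes an absolutely bounded number of calls to routines that take $O(md)$ operations. ∎

### B.11 Proofs of Corollaries 11 and 12

**Corollary 11.** Start at the weighted mean $\bar x$ of the data. Jensen's inequality gives $\|\bar x-M\|^q\sum_i\xi_i\le C^*$, so $C(\bar x)\le2^qC^*\le4C^*$. By Theorem 10, $\lceil\log_2(4/\varepsilon)\rceil$ iterations suffice. ∎

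**Corollary 12.** Since the data are not on one line, there is $W>0$ such that every line is at distance at least $W$ from some data point. Let $H$ bound all distances from $K(\Delta_0)$ to the data points.

For $y\in K(\Delta_0)\setminus\{M\}$, put $h=(y-M)/2$ and $r_i=M+h-x_i$. Some $i$ has $\operatorname{dist}(r_i,\mathbb Rh)\ge W$, and hence $\angle(r_i,h)\ge W/H$. By (17), $\operatorname{dist}(h,\mathbb Rr_i)\ge\|h\|W/(2H)$. Then (13) gives

$$C(y)-C^*\ge2\xi_iJ_q(r_i,h)\ge\frac\kappa{16}\big(\min_l\xi_l\big)(2H)^{q-4}W^2\|y-M\|^2.$$

This proves uniqueness. With Theorem 10, it also proves the linear rate.

Finally, let $p=2$, $1<q<2$ and $M=x_l$. The sum of the terms with $i\ne l$ is smooth near $M$, and its gradient vanishes at $M$. Hence

$$C(y)-C^*=\xi_l\|y-M\|^q+O(\|y-M\|^2),$$

with constants that now depend on the instance. As in [Lai et al., 2024], write

$$T_1(y)-M=\frac{\sum_{i\ne l}\xi_i\|y-x_i\|^{q-2}(x_i-M)}{\sum_i\xi_i\|y-x_i\|^{q-2}}.$$

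The numerator is smooth near $M$ and vanishes there, while the denominator is at least $\xi_l\|y-M\|^{q-2}$. So $\|T_1(y)-M\|=O(\|y-M\|^{3-q})$.

For large $k$, either $y_{(k)}=M$ and the sequence stays there, or $C(y_{(k+1)})\le C(T_1(y_{(k)}))$ by Step 4. The expansion of $C$ then gives the claimed order. ∎
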